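# Over-Selection of Hidden States by the Mean-Field Evidence Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** For regular models with independent latent variables, Zhang and Yang showed that the mean-field evidence lower bound (ELBO) stays within a constant of the log evidence and selects the true model. They proposed an extension to hidden Markov models, and we determine how far it can go. We study finite-alphabet models with uniform priors, a true process with $K_0\ge2$ states and positive, nondegenerate parameters, and the global maximum of the ELBO over laws that factorize over $m$ blocks of time. Our main result is a lower bound: every $K$-state model loses at least a negative power of $K$ per block, up to a total of $O(K^2\log n)$. Two constructions show that superfluous states do reduce this loss. Consequently the ELBO overestimates the order once $m\ge C\log n$, provided the largest candidate order exceeds a constant. For a fixed list of candidates and almost every true parameter, it is consistent when $m\le c\log n$. Under full factorization with up to $n$ candidate states, the selected order grows polynomially in $n$. If the stationary forward and backward filters have densities, it equals $n^{(K_0-1)/(2K_0)}$ up to logarithmic factors.

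## 1. Introduction

Variational inference replaces a posterior distribution by the closest member of a tractable family. The optimal value of its objective, the ELBO, bounds the log marginal likelihood (the log evidence) from below and is often used to compare models. Zhang and Yang (2024) justified this practice for the mean-field (MF) family. In regular models where the pairs of observations and latent variables are i.i.d. given the parameter, they proved that the gap between the two quantities converges to a constant. The ELBO therefore inherits the selection consistency of BIC. Their paper closes by proposing an extension to dependent latent variables, such as those of a hidden Markov model (HMM).

Related work has mainly relaxed regularity. Bhattacharya et al. (2020) found the leading term of the ELBO for singular models in normal form, and Wang and Yang (2024) proved selection consistency for finite mixtures. Hosino et al. (2005) studied the variational free energy of HMMs when the hidden chain is not factorized. In these settings the gap is at most logarithmic in the sample size. Zhong et al. (2025) gave upper and lower bounds on MF errors in topic and mixed membership models.

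Factorizing a hidden chain over time is known to bias parameter estimates within a fixed state space model (Wang and Titterington, 2004; see also Frazier et al., 2021). Turner and Sahani (2011) explained that such estimates are drawn towards parameters at which the bound is tight. For hyperparameter learning in linear regression, Harvey et al. (2026) proved that diagonal Gaussian families underfit, whereas low-rank families overfit. These results do not determine what the ELBO selects among HMMs of different orders. One observed process has many hidden representations, and the MF error depends on the representation. A lower bound must cover all of them, including those with zero transition probabilities or very slow mixing.

The goal of this paper is to prove such a bound and derive its consequences. We let the variational law factorize over $m$ intervals of time. The case $m=1$ is the usual structured approximation, and $m=n$ is the fully factorized family of Zhang and Yang. For finite alphabets, uniform priors and a positive, nondegenerate true process of order $K_0$, we obtain three results.

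1. The loss per block of the best $K$-state model lies between two negative powers of $K$. Under full factorization and with absolutely continuous filters, it has order $K^{-2/(K_0-1)}$ up to a factor $\log^4(2K)$.
2. For almost every true parameter and a sufficiently long fixed list of candidates, consistency survives $c\log n$ blocks and fails at $C\log n$ blocks. It fails by selecting too many states.
3. Under full factorization with candidates $1,\dots,n$, the selected order grows polynomially. With absolutely continuous filters, a two-state process is assigned about $n^{1/4}$ states.

To our knowledge, neither the lower bound over all representations nor the resulting over-selection has been established before.

Section 2 sets out the model and assumptions, Section 3 states the results, and Section 4 discusses their limits. The appendices contain examples and proofs.

**Notation.** We write $D(P\|Q)$ for Kullback–Leibler divergence and $[K]=\{1,\dots,K\}$. A law and its mass function may share a symbol. Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on the true process and on the exponent $\kappa$ defined below. Throughout, $n\ge2$.

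## 2. Order Selection via Mean-Field Approximation

### 2.1 Hidden Markov Models and the Variational Family

The observations $X^n=(X_1,\dots,X_n)$ take values in a finite alphabet $\mathcal X$ with at least two letters. Model $\mathcal M_K$ has hidden states $S^n\in[K]^n$ and parameter $\theta=(A,B)\in\Theta_K$, where $A$ is the transition matrix and $B$ the emission matrix:
$$
p_\theta(x^n,s^n)=\frac1K\prod_{t=2}^nA(s_{t-1},s_t)\prod_{t=1}^nB(s_t,x_t).
$$
Under the prior $\Pi_K$, all rows are independent and uniform on their simplices. The evidence is $p_K(x^n)=\int p_\theta(x^n)\,\Pi_K(\mathrm d\theta)$.

Fix any deterministic partition of $\{1,\dots,n\}$ into $m=m_n$ intervals, called *blocks*. Let $\Gamma$ be the set of laws of $S^n$ under which the blocks are independent, and put
$$
\operatorname{ELBO}(K)=\max_{q_\theta,\ q_S\in\Gamma}\Big\{\mathbb E_{q_\theta\otimes q_S}\log\frac{p_\theta(X^n,S^n)}{q_S(S^n)}-D(q_\theta\|\Pi_K)\Big\}.
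$$
Given $q_S$, the optimal $q_\theta$ is a product of Dirichlet laws. Factorizing $q_\theta$ over rows, or over all stick-breaking coordinates, therefore does not change this value.

The selected order $\widehat K$ is any maximizer of $\operatorname{ELBO}(K)$ over $1\le K\le K_{\max}$, where $K_{\max}\le n$.

### 2.2 The True Process and its Filters

**Assumption 1 (Positivity and nondegeneracy).** The true law $P_0$, with word probabilities $p_0$, is a stationary HMM with $K_0\ge2$ states. Its matrices $A_0,B_0$ have positive entries, and $A_0$ is invertible. The Hankel matrix $(p_0(wz))_{w,z}$, indexed by finite words, has rank $K_0$.

The rank condition implies that no HMM with fewer states generates $P_0$. Assumption 1 holds for Lebesgue-almost every parameter (Appendix B.3).

Let $(H_t)$ be the true hidden chain and $\pi_0$ its stationary law. Let $\mathbb S$ be the simplex of laws on $[K_0]$, and write $d=K_0-1$ for its dimension. The forward and backward filters are
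$$
U=P_0(H_0=\cdot\mid X_0,X_{-1},\dots),\qquad V=P_0(H_1=\cdot\mid X_1,X_2,\dots).
$$
The law of $U$ is the measure introduced by Blackwell (1957). Our bounds depend on how spread out these two laws are.

**Definition 1 (Spread exponent).** A number $\kappa\in(0,1]$ is a spread exponent if the following holds for $U$, and likewise for $V$. For every $\eta>0$ there are a Borel set $G$ and a constant $C_\eta$ such that $P_0(U\in G)\ge1-\eta$ and
$$
P_0(U\in G\cap T)\le C_\eta|T|^\kappa
$$
for every closed convex $T\subset\mathbb S$. Here $|T|$ denotes $d$-dimensional volume.

**Lemma 1.** *Every process satisfying Assumption 1 has a spread exponent. If $U$ and $V$ have Lebesgue densities, then $\kappa=1$ is one.*

Appendix A gives two-state examples with $\kappa=1$. It also gives explicit examples of every order with $\kappa$ arbitrarily close to one.

## 3. Theoretical Results

### 3.1 Approximation Error of the ELBO

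Define the deficit $\Delta_K=\log p_0(X^n)-\operatorname{ELBO}(K)$. Put $\nu=1$ if $m=n$, and $\nu=4$ otherwise.

**Theorem 1.** *Suppose Assumption 1 holds and $\kappa$ is a spread exponent. Let*
$$
\epsilon_K=\frac{c\,K^{-2\nu/(\kappa d)}}{\log^4(2K)}
$$
*for a sufficiently small $c$. With probability at least $1-C/n$,*
$$
\Delta_K\ge m\epsilon_K-CK^2\log n\qquad\text{for all }1\le K\le n,\tag{1}
$$
$$
\Delta_K\le C\min\{mK^{-1/d},\,nK^{-2/d}\}+CK^2\log n\qquad\text{for all }C\le K\le n.\tag{2}
$$
*For $K\ge K_0$, the same bounds hold with $\log p_K(X^n)-\operatorname{ELBO}(K)$ in place of $\Delta_K$.*

Thus, once $m/\log n\to\infty$, the gap at any fixed order $K\ge K_0$ is at least proportional to $m$. When $m=n$ and $\kappa=1$, the powers of $K$ in (1) and (2) agree.

The upper bound uses hidden states that store a rounded value of the true filter. Such states are determined, or nearly determined, by the data, so factorizing their posterior costs little.

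The lower bound shows that no other representation does much better. In outline, a nearly tight MF bound forces the true log-likelihood of a long window to equal a sum of local functions of the fitted hidden path, up to $O(\log K)$. A path with $K$ states cannot carry enough information across a block boundary for this to hold.

**Remark 1 (Role of the prior).** We prove (1) for the MF objective maximized over $\theta$. It therefore holds for every prior, and also for variational EM.

### 3.2 The Threshold for Selection Consistency

**Theorem 2.**

*(a) Under Assumption 1, there are $c,\alpha>0$ such that, with probability at least $1-C/n$,*
$$
\widehat K\ge c\,\min\{m/\log n,\ K_{\max}\}^{\alpha}.
$$
*In particular, $P_0(\widehat K>K_0)\to1$ whenever $m\ge C\log n$ and $K_{\max}\ge C$.*

*(b) Fix $K_{\max}\ge K_0\ge2$. For Lebesgue-almost every $(A_0,B_0)\in\Theta_{K_0}$ there is $c>0$, depending also on $K_{\max}$, such that $P_0(\widehat K=K_0)\to1$ whenever $m\le c\log n$.*

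Long blocks therefore do not protect the criterion. Blocks of length $n/\log^2n$ already make $\widehat K$ diverge if $K_{\max}\to\infty$.

Zhang and Yang also consider adding a penalty on the model to the ELBO. Under full factorization, no such penalty restores consistency.

**Corollary 1.** *Let $m=n$. There is $K_1$, depending only on $\mathcal X$, with the following property. For every fixed $K_{\max}\ge K_1$ and every deterministic penalty $\operatorname{pen}_n(K)$, maximizing $\operatorname{ELBO}(K)-\operatorname{pen}_n(K)$ is inconsistent for some true process. That process is either i.i.d. uniform or satisfies Assumption 1 with $K_0\le K_{\max}$.*

### 3.3 The Selected Order under Full Factorization

**Theorem 3.** *Suppose Assumption 1 holds, $\kappa$ is a spread exponent, and $m=K_{\max}=n$. Put $\beta=(K_0-1)/(2K_0)$. With probability at least $1-C/n$,*
$$
n^{\kappa\beta}(\log n)^{-C}\le\widehat K\le n^{(2-\kappa)\beta}(\log n)^{C}.
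$$
*In particular, if $U$ and $V$ have densities, then*
$$
\log\widehat K=\frac{K_0-1}{2K_0}\log n+O_P(\log\log n).
$$

The exponent $\beta$ balances the terms $nK^{-2/d}$ and $K^2$ in (2). The upper bound on $\widehat K$ needs a separate argument, because a large model might use only a few of its states. We show that the prior charges about $K$, up to logarithms, for each state that is useful for prediction.

## 4. Conclusion

For the HMMs considered here, ELBO-based order selection tolerates about $\log n$ cuts of the hidden chain and no more. Beyond that point the criterion adds states in order to tighten its own bound. This limits the extension proposed by Zhang and Yang; it does not conflict with their theorems for independent latent variables.

Several questions remain. We have not identified the exact growth exponent for singular filter laws, or the constant at the $\log n$ threshold. The consistency statement covers almost every true parameter and a fixed list of candidates. All results concern the global maximum of the ELBO, which coordinate ascent need not find. Finally, our constructions use unrestricted emission matrices, so restricted families such as Gaussian emissions may behave differently.

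## Appendix A. Examples

**Binary symmetric chain.** Observe a symmetric two-state chain through a binary symmetric channel. Assumption 1 holds when neither flip probability is $0$, $1/2$ or $1$. By reversibility, $U$ and $V$ have the same law.

This law is absolutely continuous for almost every pair of flip probabilities in a region of positive area. The region was found by Bárány and Kolossváry (2015), and Bárány et al. (2022, Section 10.2) repaired the result on which their proof relied. For these processes, Theorem 3 gives $\widehat K=n^{1/4}$ up to logarithmic factors.

**An explicit family of every order.** Take states $0,\dots,d$ and alphabet $\{-1,1\}^d$. For $0<a<1/2$ and small $\sigma>0$, set
$$
A_0=aI+\frac{1-a}{K_0}\mathbf 1\mathbf 1^{\mathsf T},\qquad B_0(0,x)=2^{-d},\qquad B_0(h,x)=2^{-d}(1+\sigma x_h)\quad(h\ge1).
$$
The process is reversible. Since $B_0$ has rank $K_0$, so does $(p_0(xx'))=B_0^{\mathsf T}A_0B_0/K_0$, and Assumption 1 holds.

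Use the coordinates $y_h=\sigma^{-1}\log(u_h/u_0)$. As $\sigma\to0$, the filter update for letter $x$ converges in $C^1([-2,2]^d)$ to $y\mapsto ay+x$. Fix $a'<a$. For small $\sigma$, the updates map this cube to disjoint compact subsets of itself, and they multiply distances by at least $a'$.

Knowing that $U$ lies in a given set of diameter $c(a')^j$ therefore determines the last $j$ letters. That event has probability at most $\{2^{-d}(1+\sigma)\}^j$. Hence balls of radius $t$ have mass at most $Ct^s$, where
$$
s=\frac{\log\{2^d/(1+\sigma)\}}{\log(1/a')}
$$
can be made arbitrarily close to $d$.

A convex subset of $\mathbb S$ with volume at most $t$ has a $t$-neighbourhood of volume at most $Ct$. It is therefore covered by $Ct^{1-d}$ balls of radius $t$. Thus $\kappa=s-d+1$ is a spread exponent, and it is arbitrarily close to one.

## Appendix B. Proofs of Main Results

### B.1 Preliminaries

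For $b\in\mathbb S$, let $p(z\mid b)$ be the probability that the true model emits the word $z$ from time 1 when $H_0\sim b$. Let $T_xb$ be the law of $H_1$ after observing $X_1=x$. Let $u(w)$ and $v(w)$ be the conditional laws of the true hidden state at the last and first sites of an observed word $w$. We use three standard facts.

**(F1)** We have $C^{-1}\le p(z\mid b)/p_0(z)\le C$ for all $b,z$, because $A_0$ is positive.

**(F2)** Each $T_x$ maps $\mathbb S$ into $\mathbb S_0=\{b:\min_hb_h\ge c_0\}$, where $c_0>0$ is chosen so that $\pi_0\in\mathbb S_0$. It contracts Hilbert's projective metric by a factor $\rho<1$ (Birkhoff's theorem; Seneta, 1981, Chapter 3). Thus $\|u(w)-u(w')\|\le C\rho^r$ if $w,w'$ share their last $r$ letters, including when they are infinite pasts. The analogous statement holds for $v$.

**(F3)** The matrix $M(h,h')=A_0(h,h')/\pi_0(h')$ is positive and invertible. By Bayes' formula,
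$$
\log p_0(wz)=\log p_0(w)+\log p_0(z)+\psi(w,z),\qquad \psi(w,z)=\log\{u(w)^{\mathsf T}Mv(z)\}.
$$

Define
$$
F(\theta)=\max_{q\in\Gamma}\mathbb E_q\log\frac{p_\theta(X^n,S^n)}{q(S^n)},\qquad F_K=\sup_{\theta\in\Theta_K}F(\theta).
$$
Then
$$
F_K-CK^2\log n\le\operatorname{ELBO}(K)\le F_K.\tag{3}
$$
The upper bound is immediate. For the lower bound, let $q_\theta$ be the law of $(1-1/n)\theta+\theta'/n$ with $\theta'\sim\Pi_K$. Its divergence from the prior is $(\dim\Theta_K)\log n$, and every path retains at least $(1-1/n)^{2n}$ of its probability.

An HMM with at most $K$ states and any initial law embeds in $\mathcal M_K$, with a loss of at most $\log K$ in every log path probability.

### B.2 Proof of Theorem 1

The lower bound rests on the following lemma, proved in Appendix C.2. It places no restriction on $\theta$.

**Lemma 2.** *Under the assumptions of Theorem 1, let $\theta\in\Theta_K$. Let $Q$ be any law of $(X^n,S^n)$ whose conditional laws given $X^n$ belong to $\Gamma$, and let $Q_X$ be its first marginal. Then*
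$$
D(Q\|P_\theta)+D(Q_X\|P_0)\ge m\epsilon_K-1.
$$

**Lower bound.** Fix $\theta$ and $y\in\mathbb R$, and let $E=\{F(\theta)\ge\log p_0(X^n)-y\}$. If $P_0(E)>0$, take $Q_X=P_0(\cdot\mid E)$ and draw $S^n$ from a maximizer in the definition of $F(\theta)$. Then
$$
D(Q_X\|P_0)=-\log P_0(E),\qquad D(Q\|P_\theta)\le y-\log P_0(E).
$$
Lemma 2 gives $P_0(E)\le\exp\{(y+1-m\epsilon_K)/2\}$.

Round each parameter row of length $k$ upwards to multiples of $1/(nk)$, and renormalize it. The resulting $\theta'$ satisfies $\theta\le(1+1/n)\theta'$ entrywise, so $F(\theta)\le F(\theta')+2$. For $K\le n+1$ there are at most $\exp(CK^2\log n)$ such parameters.

Take $y=m\epsilon_K-C'K^2\log n$ with $C'$ large. A union bound shows that, with probability at least $1-1/n$,
$$
F_K\le\log p_0(X^n)-m\epsilon_K+CK^2\log n\qquad\text{for all }K\le n+1.\tag{4}
$$
Together with (3), this proves (1).

**First upper bound.** For $K\ge C$, choose $\delta=C'K^{-1/d}\le1$ and a $\delta$-net $\mathcal N$ of $\mathbb S_0$ in Hilbert's metric, such that $\pi_0\in\mathcal N$ and $|\mathcal X|(K_0+1)|\mathcal N|\le K$. Write $[\,\cdot\,]$ for rounding to $\mathcal N$.

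The first construction is the familiar quantized filter; see Marzen and Crutchfield (2017). Its states are pairs $(x,u)\in\mathcal X\times\mathcal N$. State $(x,u)$ emits $x$ and moves to $(x',[T_{x'}u])$ with probability $p(x'\mid u)$. Start at time 0 with $u=\pi_0$.

The observations determine the hidden path, so a point mass in $\Gamma$ attains the log-likelihood $\log\widehat p(X^n)$ of this model. By (F2), the stored filter stays within $\delta/(1-\rho)$ of the true one. The two predictive laws are bounded below and differ by $O(\delta)$, so their $\chi^2$-divergence is at most $C\delta^2$. Successive conditioning gives
$$
\mathbb E_0\{p_0(X^n)/\widehat p(X^n)\}\le(1+C\delta^2)^n.
$$
By Markov's inequality, with probability at least $1-1/n$,
$$
F_K\ge\log p_0(X^n)-CnK^{-2/d}-3\log n\qquad\text{for all }C\le K\le n.
$$

**Second upper bound.** We remove the rounding error by a splitting in the spirit of Nummelin (1978). The states are now $s=(x,u,h)$ with $h\in\{0,\dots,K_0\}$, and $s$ emits $x$. Put $b(s)=u$ if $h=0$, and let $b(s)$ be the point mass at $h$ otherwise.

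From $s$, draw $x'\sim p(\cdot\mid b(s))$ and set
$$
u'=[T_{x'}u],\qquad b'=T_{x'}b(s),\qquad \lambda=\min_jb'_j/u'_j.
$$
Move to $s'=(x',u',0)$ with probability $\lambda$, and to $s'=(x',u',j)$ with probability $b'_j-\lambda u'_j$.

Then $\mathbb E\{b(s')\mid s,x'\}=T_{x'}b(s)$. By induction on word length, the probability of a future word $z$ from $s$ is exactly $p(z\mid b(s))$. Started at time 0 with $u=\pi_0$ and $h=0$, this HMM therefore generates $P_0$ exactly.

We always have $\lambda\ge c_0$, and $\lambda\ge e^{-\delta}$ when $h=0$. Given $X^n$, the first two coordinates of the path are fixed and the third is a Markov chain. By (F1), conditioning on future observations changes its transition probabilities by bounded factors. So it leaves 0 with probability at most $C\delta$, and from any value it moves to 0 with probability at least $c$. Starting from 0, its probability of being nonzero at any given later time is at most $\min\{C\delta/c,1-c\}$.

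The event that $h=0$ at the last site of every block consequently has posterior probability at least $e^{-Cm\delta}$. Conditioning on this event fixes the whole state at those sites, so the conditioned posterior belongs to $\Gamma$. Using it as $q$ gives
$$
F_K\ge\log p_0(X^n)-CmK^{-1/d}-\log K.
$$
The two constructions and (3) prove (2).

**The evidence.** Markov's inequality gives $p_K(X^n)\le n^2p_0(X^n)$ for all $K\le n$, with probability at least $1-1/n$. For $K\ge K_0$, applying (3) with a single block gives $\log p_K(X^n)\ge\log p_0(X^n)-CK^2\log n$. This proves the last assertion. ∎

### B.3 Proof of Theorem 2

**Part (a).** Let
$$
k=\big\lfloor\min\{(m/\log n)^{d/(2d+1)},K_{\max}\}\big\rfloor.
$$
If $k$ is below the constant in (2), the claim holds by taking $c$ small. Otherwise (2) gives $\Delta_{\widehat K}\le\Delta_k\le Cmk^{-1/d}$.

Choose $b>0$ with $\epsilon_K\ge cK^{-b}$ for both values of $\nu$. Then (1) yields
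$$
\widehat K^{-b}\le C\widehat K^2\frac{\log n}{m}+Ck^{-1/d}.
$$
Hence $\widehat K^{b+2}\ge cm/\log n$ or $\widehat K^b\ge ck^{1/d}$. Either inequality proves the claim.

**Part (b).** We integrate over the true parameter, as in Rissanen (1986) and Dawid (1992). Constants may now depend on $K_{\max}$. Write $\theta_0=(A_0,B_0)$ and $d_0=\dim\Theta_{K_0}$.

For positive $\theta_0$, all posterior transition probabilities are bounded below. Let $q_S$ be the posterior at $\theta_0$, conditioned on $S_t=1$ at the end of every block. Let $q_\theta$ be uniform on a cube of side $n^{-1/2}$ centred at $\theta_0$. By symmetry, the expected logarithm of each matrix entry is within $C/n$ of its value at $\theta_0$. For large $n$, therefore,
$$
\operatorname{ELBO}(K_0)\ge\log p_0(X^n)-\tfrac12d_0\log n-Cm.\tag{5}
$$

Let $f(\theta)$ be the stationary law of $2K_0$ consecutive letters, a rational function of $\theta$. Let $\widehat f_n$ be its empirical version. Fix a letter $a$. For $k\le K_0+1$, define
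$$
\mathsf h_k(f)=\det\big(f(a^{i+j})\big)_{0\le i,j<k},
$$
where $f(a^j)$ is the probability of $j$ consecutive copies of $a$.

This determinant vanishes for stationary HMMs with fewer than $k$ states. It is not identically zero on $\Theta_K$ for $K\ge k$. Indeed, take distinct values $B(\cdot,a)$ and let a symmetric positive $A$ tend to the identity. The matrix then tends to the positive definite moment matrix of a measure with $K$ atoms. In particular, Assumption 1 holds almost everywhere.

Outside a proper algebraic set, a stationary $K_0$-state HMM is identifiable up to relabelling from $2K_0-1$ consecutive letters (Allman et al., 2009, Theorem 6). Thus $f$ has Jacobian rank $d_0$ almost everywhere on $\Theta_{K_0}$. It suffices to prove the claim for almost every $\theta_0$ in a closed ball $\mathcal B$ of positive parameters on which $f$ is bi-Lipschitz and $\mathsf h_{K_0}(f)\ne0$.

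Put $E_n(\theta)=\{\|\widehat f_n-f(\theta)\|\le n^{-1/2}\log n\}$. We claim that, for each $K\ne K_0$ and some $\gamma>0$,
$$
p_K\Big(\bigcup_{\theta\in\mathcal B}E_n(\theta)\Big)\le Cn^{-3\gamma}.\tag{6}
$$
Draw $\theta'\sim\Pi_K$. Except with probability $Cn^{-1/4}$, all its transition probabilities are at least $n^{-1/4}$. Doeblin's coupling then gives $\mathbb E_{\theta'}\|\widehat f_n-f(\theta')\|^2\le Cn^{-3/4}$. Up to probability $Cn^{-1/4}$, the event in (6) therefore requires
$$
\operatorname{dist}\{f(\theta'),f(\mathcal B)\}\le2n^{-1/4}.
$$
For $K<K_0$, this is impossible for large $n$, since $\mathsf h_{K_0}(f(\theta'))=0$. For $K>K_0$, it implies $|\mathsf h_{K_0+1}(f(\theta'))|\le Cn^{-1/4}$. A nonzero polynomial of degree at most $j$ has absolute value at most $t$ on a subset of $\Theta_K$ of volume at most $Ct^{1/j}$ (Carbery and Wright, 2001). Applying this to the numerator proves (6).

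For each data sequence, the parameters $\theta\in\mathcal B$ for which $E_n(\theta)$ occurs have volume at most $C(n^{-1/2}\log n)^{d_0}$. Hence
$$
\int_{\mathcal B}p_K(E_n(\theta))\,\mathrm d\theta\le Cn^{-d_0/2-3\gamma}\log^{d_0}n.
$$
Multiply by $n^{d_0/2+2\gamma}$ and sum over powers of two. For almost every $\theta_0$ it follows that
$$
p_K(E_{n'}(\theta_0))\le Cn^{-d_0/2-2\gamma},
$$
where $n'$ is the largest power of two not exceeding $n$. Consequently,
$$
P_0\big\{E_{n'}(\theta_0),\ p_K(X^n)\ge n^{-d_0/2-\gamma}p_0(X^n)\big\}\le Cn^{-\gamma}.
$$
Since $P_0(E_{n'}(\theta_0))\to1$, with probability tending to one every candidate $K\ne K_0$ satisfies
$$
\operatorname{ELBO}(K)\le\log p_K(X^n)\le\log p_0(X^n)-(d_0/2+\gamma)\log n.
$$
Comparison with (5) completes the proof. ∎

### B.4 Proof of Corollary 1

Suppose a penalty is consistent for all the stated processes, and put $g_K=\operatorname{pen}_n(K)-\operatorname{pen}_n(1)$.

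Under the i.i.d. uniform process, (3) and Markov's inequality give $\operatorname{ELBO}(K)=\log p_0(X^n)+O_P(\log n)$ for every fixed $K$. Consistency requires $\liminf g_K/n\ge0$.

For any $\zeta>0$ and $2\le K\le K_{\max}$, choose a process of order $K$ satisfying Assumption 1 with $B_0\le e^\zeta/|\mathcal X|$ entrywise. Under this process,
$$
\operatorname{ELBO}(K)\le\log p_0(X^n)+O_P(1)\le\operatorname{ELBO}(1)+n\zeta+O_P(\log n).
$$
Consistency requires $\limsup g_K/n\le\zeta$. Thus $g_K=o(n)$ for all candidates.

Finally, fix one two-state process satisfying Assumption 1. By Theorem 1, there is $K_1$ such that $\operatorname{ELBO}(K_1)-\operatorname{ELBO}(2)\ge cn$ with probability tending to one. This contradicts consistency. ∎

### B.5 Proof of Theorem 3

We may take $n$ large. By Theorem 2(a), we may assume $\widehat K\ge\log^4n$.

**Step 1: no short window looks independent.** The true process is not i.i.d., so the entropy of $X_1$ exceeds the entropy rate by some $2\gamma>0$. Call $z\in\mathcal X^r$ *typical* if
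$$
p_0(z)\ge e^{\gamma r}\max_b\prod_{j=1}^rb(z_j),
$$
where the maximum is over laws on $\mathcal X$.

By (F2), $r^{-1}\log\{p_0(z)/\max_b\prod_jb(z_j)\}$ is within $C\rho^k+Ck/r$ of a continuous function of the empirical frequencies of single letters and of words of length $k+1$. At the true frequencies, this function tends to $2\gamma$ as $k\to\infty$. Fix $k$ large. Exponential concentration of frequencies for finite mixing Markov chains shows that atypical words have probability at most $Ce^{-cr}$.

Take $r=\lceil C\log n\rceil$. The event $\mathcal G$ that every length-$r$ subword of $X^n$ is typical has probability at least $1-1/n$.

**Step 2: useful states.** Put $\tau=1/(4r)$ and $\bar B=K^{-1}\sum_iB(i,\cdot)$. Build a set $J=J(\theta)\subset[K]$ one state at a time, starting from the empty set. A state $i$ may be added if
$$
(AB)(i,x)>\bar B(x)+\tau\ \text{ for some }x,\qquad\text{or}\qquad A(i,J)\ge\tau.\tag{7}
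$$
Stop when no further state qualifies. Let $N_J$ count the times $t\le n$ with $S_t\notin J$.

From a state outside $J$, the chain enters $J$ within $r$ steps with probability at most $1/4$. The probability of staying outside while emitting a typical word is at most
$$
\sum_{z\text{ typical}}\prod_{j=1}^r\{\bar B(z_j)+\tau\}\le(1+|\mathcal X|\tau)^re^{-\gamma r}\le\tfrac14.
$$
So the next $r$ letters are typical with probability at most $1/2$. Apply the Markov property at successive visits outside $J$ that are at least $r$ steps apart. This gives $P_\theta(\mathcal G,\,N_J>jr)\le2^{-j}$, and hence
$$
\mathbb E_\theta\{\mathbf 1_{\mathcal G}e^{N_J/(2r)}\}\le C.\tag{8}
$$

**Step 3: the prior cost of useful states.** For $g:[K]\to[0,1]$ with average $\bar g$, and $0<t\le1$,
$$
\Pi_K\Big\{\sum_jA(i,j)g_j\ge\bar g+t\Big\}\le e^{-t^2K/16}.
$$
To see this, write the row as normalized standard exponential variables $E_j$. Apply Chernoff's bound with parameter $t/8$ to $\sum_jE_j(g_j-\bar g-t)$, using $-\log(1-y)\le y+y^2$ for $|y|\le1/2$.

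If $|J|\ge k$, the first $k$ added states form a set $J'$ all of whose members satisfy (7) with $J'$ in place of $J$. The rows of $A$ are independent given $B$. For $\log^4n\le K\le n$ and $k\le\tau K/2$, a union bound therefore gives
$$
\Pi_K(|J|\ge k)\le\{K(|\mathcal X|+1)e^{-\tau^2K/64}\}^k\le e^{-\tau^2Kk/128}.
$$
For general $k\le K$, apply this bound at $\min\{k,\lfloor\tau K/2\rfloor\}\ge\tau k/4$. It follows that $\Pi_K(|J|\ge k)\le e^{-\tau^3Kk/512}$.

Let $W=\tau^3K|J|/1024+N_J/(2r)$ and
$$
Z_K(x^n)=\mathbf 1_{\mathcal G}\int\sum_{s^n}p_\theta(x^n,s^n)e^W\,\Pi_K(\mathrm d\theta).
$$
The last tail bound and (8) imply $\sum_{x^n}Z_K(x^n)\le C$. With probability at least $1-C/n$, therefore, $\mathcal G$ occurs and $Z_K(X^n)\le n^2p_0(X^n)$ for all $K$ in this range.

Let $q$ be an optimal variational law for $\mathcal M_{\widehat K}$. The Gibbs variational inequality, followed by (2) at $K=\lceil n^\beta\rceil$, gives
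$$
\mathbb E_qW\le\Delta_{\widehat K}+2\log n\le a_n,\qquad a_n=Cn^{2\beta}\log n.
$$
Writing $\bar k=\mathbb E_q|J|$, we obtain
$$
\mathbb E_q|J|^2\le\widehat K\bar k\le Ca_n\log^3n,\qquad \mathbb E_qN_J\le Ca_n\log n.\tag{9}
$$

**Step 4: merging the other states.** For fixed $\theta$, map all states outside $J$ to a single state $*$, and write $\tilde s^n$ for the image of a path.

Define $\tilde\theta\in\Theta_{|J|+1}$ as follows. States in $J$ keep their emission laws. Transitions within $J$ are multiplied by $1-1/n$, and the remaining mass goes to $*$. State $*$ has uniform transitions and emissions.

The probability $p_\theta(x^n,\tilde s^n)$ is at most the product of its transition and emission factors within $J$. Hence
$$
p_\theta(x^n,\tilde s^n)\le n^{C(1+N_J)}p_{\tilde\theta}(x^n,\tilde s^n).
$$
The image of $q_S$ still factorizes. The log-sum inequality now gives
$$
\operatorname{ELBO}(\widehat K)\le\mathbb E_qF_{|J|+1}+C(1+\mathbb E_qN_J)\log n.
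$$
Combining this with (4), (9) and $\Delta_{\widehat K}\le a_n$ yields $n\,\mathbb E_q\epsilon_{|J|+1}\le Ca_n\log^4n$. By Jensen's inequality,
$$
(\bar k+1)^{-2/(\kappa d)}\le Cn^{-1/K_0}\log^9n.
$$
Thus $\bar k\ge n^{\kappa\beta}(\log n)^{-C}$. Both assertions follow from $\bar k\le\widehat K\le Ca_n\log^3n/\bar k$. ∎

## Appendix C. Proofs of Technical Lemmas

### C.1 Proof of Lemma 1

If the filters have densities, take $G$ to be a set on which the density is bounded. For the general statement it suffices to treat $U$, since time reversal preserves Assumption 1.

Let $N_x=A_0\operatorname{diag}B_0(\cdot,x)$, and let $N_w$ be the product of these matrices along a word $w$. They are all invertible.

The values of $U$ span $\mathbb R^{K_0}$. Otherwise their averages $u(w)$ would lie in a proper subspace, and (F3) would contradict the Hankel rank. Choose $K_0$ pasts with linearly independent filters, and truncate them to a large common length $j_0$. By (F2), for every $\xi\ne0$, one of these words $w$ makes all entries of $N_w\xi$ have the same sign and absolute value at least $c\|\xi\|$.

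Read the random past backwards in words $W_1,W_2,\dots$ of length $j_0$. For a unit vector $\xi_0$, put $\xi_j=N_{W_j}\xi_{j-1}$. Invertibility gives $\|\xi_j\|\ge e^{-Cj}$.

Given $W_1,\dots,W_{j-1}$, every value of $W_j$ has probability at least $(\min B_0)^{j_0}$. With at least this probability, $W_j$ has the above property for $\xi_{j-1}$. In that case $|U^{\mathsf T}\xi_0|\ge ce^{-Cj}$, because $U^{\mathsf T}\xi_0$ is a convex combination of the entries of $\xi_j$, divided by a probability. It follows that, for some $\kappa'\in(0,1]$,
$$
P_0(|U^{\mathsf T}\xi_0|\le t)\le Ct^{\kappa'}
$$
uniformly over unit vectors $\xi_0$.

By John's ellipsoid theorem, a convex set $T\subset\mathbb S$ lies in a slab of width $C|T|^{1/d}$. Hence $\kappa'/d$ is a spread exponent. ∎

### C.2 Proof of Lemma 2

Fix a small $\eta>0$, depending only on $P_0$. Coefficients multiplying $\eta$ below do not depend on $\eta$; other constants may.

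Take $G$ from Definition 1. Let $G_r^-$ consist of the words $w\in\mathcal X^r$ for which $U\in G$ has conditional probability at least $1/2$, given that the past ends in $w$. Then $P_0(G_r^-)\ge1-2\eta$. Enlarging a convex set by $C\rho^r$ and using (F2) gives
$$
P_0\{w\in G_r^-,\ u(w)\in T\}\le C(|T|+\rho^r)^\kappa.\tag{10}
$$
Define $G_r^+$ similarly from $V$.

For a real random variable $\xi$, let $\mathcal Q(\xi;\delta)$ be the largest probability it assigns to an interval of length $\delta$. Put $\zeta=1/\{32(d+2)\}$. The next lemma, proved in Appendix C.3, treats a single block boundary.

**Lemma 3.** *Let $Y,Z$ be independent finite-valued variables. Let $w=w(Y)$ and $z=z(Z)$ be words of length $r$, with laws $\mu,\mu'$. Suppose that $L\ge1$ and that, with probability greater than $1-\zeta^2$,*
$$
w\in G_r^-,\qquad z\in G_r^+,\qquad \mu(w)\mu'(z)\le Lp_0(w)p_0(z).\tag{11}
$$
*There are constants $c_1,c_2\in(0,1)$ such that, if $\rho^r\le c_1L^{-1/\kappa}$, then for all real functions $f,g$,*
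$$
\mathcal Q\big(f(Y)+g(Z)-\psi(w,z);\ c_2L^{-1/(\kappa d)}\big)\le1-\frac1{4(d+2)^2}.
$$

We also use the Kolmogorov–Rogozin inequality (Rogozin, 1961). For independent $\xi_i$ and $\lambda\ge\delta>0$,
$$
\mathcal Q\Big(\sum_i\xi_i;\lambda\Big)\le\frac{C\lambda}{\delta\,[\sum_i\{1-\mathcal Q(\xi_i;\delta)\}]^{1/2}}.\tag{12}
$$
Finally, for two laws within total variation distance $\eta$,
$$
\mu\{1/2\le\mu/\mu'\le2\}\ge1-3\eta.\tag{13}
$$
Indeed, $\mu\le2(\mu-\mu')$ where $\mu>2\mu'$, and $\mu\le\mu'-\mu$ where $\mu'>2\mu$.

Put $\Lambda=\log(2K)$ and set
$$
L=C_1K^\nu,\qquad \delta=c_2L^{-1/(\kappa d)},\qquad N=\lceil C_2\delta^{-2}\Lambda^2\rceil,\qquad r=\lceil C_3\Lambda\rceil.
$$
The constants $C_1,C_2,C_3\ge1$ will be chosen large, in that order. Let
$$
\ell_0=2r(r+1),\qquad \ell=(2N+1)\ell_0+2\le CK^{2\nu/(\kappa d)}\Lambda^4.
$$
It suffices to derive a contradiction from
$$
D(Q\|P_\theta)+D(Q_X\|P_0)<\eta^2\lfloor m/\ell\rfloor.\tag{14}
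$$

**Step 1: a window on which the approximation is accurate.** Form $\lfloor m/\ell\rfloor$ disjoint windows of $\ell$ consecutive blocks. The interior $I$ of a window omits its first and last blocks. Let $a,b$ be the sites immediately before and after $I$, and write
$$
x=X_I,\qquad s=S_I,\qquad \omega=(S_a,S_b).
$$
Let $R$ be the law of $(x,s,\omega)$ obtained by drawing $S_a$ from $Q$ and then running the model $\theta$. Let $P_0'=\mathbb E_QP_0(X_I\in\cdot\mid X_1,\dots,X_a)$. This is the true model with another initial law, so (F1) applies to it.

Consider the three errors
$$
e_1=D(Q_{x,s,\omega}\|R),\qquad e_2=\mathbb E_QD\big(Q_{s\mid X^n}\|R_{s\mid x,\omega}\big),\qquad e_3=D(Q_x\|P_0').
$$
Summing over windows, the chain rule and convexity give $\sum e_1\le D(Q\|P_\theta)$ and $\sum e_3\le D(Q_X\|P_0)$.

Given $X^n$ and all states outside the interiors, the interiors are independent under both $Q$ and $P_\theta$, with the conditional laws appearing in $e_2$. Hence also $\sum e_2\le D(Q\|P_\theta)$.

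By (14), some window has $e_1,e_2,e_3\le2\eta^2$. Fix it. By Pinsker's inequality, each corresponding pair of joint laws is within total variation distance $\eta$. In particular, $R_x$ is within $2\eta$ of $P_0'$.

**Step 2: the hidden path computes the true log-likelihood.** Split $s$ into its odd blocks $s^o$ and its even blocks $s^e$. In analogy with the marginal likelihood identity of Chib (1995), define
$$
\Phi=\log\frac{R(x,s\mid\omega)}{R(s^o\mid s^e,x,\omega)\,R(s^e\mid s^o,x,\omega)}-\log p_0(x).\tag{15}
$$
Equivalently,
$$
\Phi=\log\frac{R(x\mid\omega)}{p_0(x)}+\log\frac{R(s^o\mid x,\omega)\,R(s^e\mid x,\omega)}{R(s\mid x,\omega)}.
$$

Under $Q$, the variables $s^o$ and $s^e$ are independent given $X^n$. Apply (13) to the pair of laws in $e_2$, and to their marginals with $s$ replaced by $s^o$ or by $s^e$. The last ratio above then lies in $[1/8,8]$ with $Q$-probability at least $1-9\eta$. It therefore does so with $R$-probability at least $1-10\eta$.

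Since $\omega$ has at most $K^2$ values, Markov's inequality gives
$$
\eta\le R(x\mid\omega)/R(x)\le K^2/\eta
$$
with $R$-probability at least $1-2\eta$. By (13) and (F1), $R(x)/p_0(x)$ lies between two positive constants with probability at least $1-6\eta$. Thus
$$
R(|\Phi|\le C_4\Lambda)\ge1-18\eta\ge\tfrac12,\tag{16}
$$
where $C_4$ does not depend on $C_1,C_2,C_3$. We now show that $\Phi$ cannot be this concentrated.

**Step 3: marked boundaries.** Divide $I$ into $2N+1$ stretches of $\ell_0$ blocks. Call the even stretches *cells* and the odd ones *buffers*. Let $\omega_i$ be the pair of states adjacent to cell $i$.

In each cell we will mark a block boundary $(t,t+1)$ with at least $r$ sites of the cell on each side. Let $w,z$ be the words of length $r$ immediately to its left and right, and put $\chi_i=(\omega_i,S_t,S_{t+1})$. We claim that the boundary can be chosen so that
$$
R\{R(w,z\mid\chi_i)>Lp_0(w)p_0(z)\}\le6\eta.\tag{17}
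$$

For a general partition, mark the middle boundary. We have $R(\chi_i)\ge\eta/K^4$ except with probability $\eta$. Also $R(w,z)\le2P_0'(w,z)\le Cp_0(w)p_0(z)$ except with probability $4\eta$. Since $R(w,z\mid\chi_i)\le R(w,z)/R(\chi_i)$, this proves (17) with $\nu=4$.

Now suppose $m=n$. Number the sites of the cell from 1, and consider the $2r^2$ candidates $r\le t<r+2r^2$. Write $y_t=(X_{t-r+1},\dots,X_{t+r})$. Bayes' formula gives
$$
R(y_t\mid\omega_i,S_t,S_{t+1})\le\frac{R(y_t\mid\omega_i)\,e^{\iota_t}}{R(S_t\mid\omega_i)},\qquad \iota_t=\log\frac{R(S_{t+1}\mid y_t,S_t,\omega_i)}{R(S_{t+1}\mid S_t,\omega_i)}.\tag{18}
$$
We bound the three factors in turn.

For a value $o$ of $\omega_i$, call $t$ *bad for $o$* if $R(y_t\mid\omega_i=o)>C_5p_0(y_t)$. The words satisfying this inequality have $p_0$-probability at most $1/C_5$. Each residue class modulo $2r$ contains $r$ candidates, and their words are disjoint. By (F1), the $P_0'$-probability that some class has at least $\eta r$ bad candidates for some $o$ is at most
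$$
K^2\cdot2r\cdot2^r(C/C_5)^{\eta r}\le\eta.
$$
Here $C_5$ depends only on $\eta$ and $P_0$, because $r\ge\log K$. This event depends only on $x$, so its $R$-probability is at most $3\eta$. Averaged over $t$, the $R$-probability that $t$ is bad for the actual $\omega_i$ is therefore at most $4\eta$.

Next, $\mathbb E_R\iota_t$ is a conditional mutual information. By the Markov property, it is at most the information between $S_{t+1}$ and all letters of the cell, given $\omega_i,S_1,\dots,S_t$. The chain rule gives $\sum_t\mathbb E_R\iota_t\le\ell_0\log|\mathcal X|$. The negative part of $\iota_t$ has mean at most $\mathbb E_Re^{-\iota_t}\le1$. Averaged over $t$, the probability that $\iota_t>(1+2\log|\mathcal X|)/\eta$ is thus at most $\eta$.

Choose $t$ for which these two failure probabilities sum to at most $5\eta$. Finally, $R(S_t\mid\omega_i)\ge\eta/K$ except with probability $\eta$. Substitution in (18), together with (F3), proves (17) with $\nu=1$ for large $C_1$.

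**Step 4: independent errors accumulate.** Under $R$, condition on $\omega$, on all letters and states in the buffers, and on the two states at every marked boundary. Let $Y_i,Z_i$ be the letters and states in the left and right parts of cell $i$. By the Markov property, these $2N$ variables are conditionally independent. The conditional law of $(Y_i,Z_i)$ depends only on $\chi_i$.

Each conditional probability in the denominator of (15) is a product over blocks, and each factor involves only one block and its two adjacent states. The numerator is a product of transition and emission probabilities, divided by a function of $\omega$. After our conditioning, the first term of (15) is therefore a sum of functions of single variables $Y_i$ or $Z_i$.

Apply (F3) successively to the buffers and the parts of the cells. By (F2), $\log p_0(x)$ equals the sum of their separate log probabilities, plus one term $\psi$ at each junction, up to $O(N\rho^r)$. Each junction term is evaluated on the $r$ letters on either side. A junction with a buffer contributes a function of one variable. Thus, conditionally,
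$$
\Phi=\text{constant}+\sum_{i=1}^N\xi_i+O(N\rho^r),\qquad \xi_i=f_i(Y_i)+g_i(Z_i)-\psi(w_i,z_i),
$$
and the $\xi_i$ are independent. Take $C_3$ large enough that the remainder is at most 1 and $\rho^r\le c_1L^{-1/\kappa}$.

By (17), (F1) and the closeness of $R_x$ to $P_0'$, condition (11) for the conditional laws fails in a given cell with total probability at most $C\eta$. Call the cell *good* if its conditional failure probability is less than $\zeta^2$. For small $\eta$, each cell is good with probability at least $15/16$. Hence at least $N/2$ cells are good with probability at least $7/8$.

On that event, Lemma 3 and (12) bound the conditional probability of $|\Phi|\le C_4\Lambda$ by $C\Lambda/(\delta\sqrt N)$. This is at most $1/8$ for large $C_2$. Therefore $R(|\Phi|\le C_4\Lambda)\le1/4$, contradicting (16). ∎

### C.3 Proof of Lemma 3

We pass from bounds on convex sets to bounds on determinants, a connection studied more generally by Gressman (2011).

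Let $L_1$ be the largest number such that $\mu(w)/p_0(w)\ge L_1$ with probability at least $\zeta$. Define $L_2$ likewise for $z$. Independence and (11) imply $L_1L_2\le L$. Also
$$
1-\zeta\le\mu\{\mu/p_0\le L_1\}\le L_1,
$$
and similarly for $L_2$. Hence $L_1,L_2\in[1/2,2L]$.

Call $w$ *regular* if $w\in G_r^-$ and $\mu(w)\le L_1p_0(w)$, and define regular $z$ similarly. Draw $d+2$ independent copies of each of $Y$ and $Z$. All their words are regular with probability at least $1-4(d+2)\zeta=7/8$.

Let $D_1$ be the largest absolute determinant formed by $d+1$ of the vectors $u(w_i)$. If $D_1>0$, Cramer's rule expresses the omitted vector as an affine combination of the maximizing vectors, with coefficients in $[-1,1]$. If $D_1=0$, some vector lies in the affine hull of the others, which has volume zero. In both cases, one vector lies in a convex set that is determined by the others and has volume at most $CD_1$.

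Conditioning on the other vectors and using (10), we obtain
$$
P(\text{all }w_i\text{ regular},\ D_1\le t)\le C L_1(Ct+\rho^r)^\kappa.
$$
This is at most $1/8$ for $t=cL_1^{-1/\kappa}$, provided $c$ and $c_1$ are small. The same argument applies to the vectors $v(z_j)$.

With probability at least $5/8$, we can therefore select $d+1$ words on each side so that the matrix $\Omega_{ij}=u(w_i)^{\mathsf T}Mv(z_j)$ satisfies
$$
|\det\Omega|\ge c\,|\det M|\,(L_1L_2)^{-1/\kappa}\ge cL^{-1/\kappa}.\tag{19}
$$

Suppose the conclusion of the lemma fails for $\delta=c_2L^{-1/(\kappa d)}$. With probability greater than $3/4$, all $(d+2)^2$ values $f(Y_i)+g(Z_j)-\psi(w_i,z_j)$ then lie in one interval of length $\delta$. Some realization has both this property and (19). For that realization, cancelling $f$ and $g$ gives
$$
\Big|\log\frac{\Omega_{ij}\Omega_{11}}{\Omega_{i1}\Omega_{1j}}\Big|\le2\delta\qquad\text{for all }i,j.
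$$
The entries of $\Omega$ lie between two positive constants. Subtracting multiples of the first row leaves $d$ rows with entries $O(\delta)$, so
$$
|\det\Omega|\le C\delta^d=Cc_2^dL^{-1/\kappa}.
$$
For small $c_2$, this contradicts (19). ∎
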